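# Bellman Value Decomposition under Disturbance and Noise: The Optimal Trade-off between Horizon and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving a temporal logic task with a contractive Bellman equation has two costs: the number $d$ of Values stored, and the effective horizon $1/(1-\gamma)$. Against an adversarial disturbance on $n$ states, known constructions use either a horizon of order $n^k$, where $k$ is the Wagner index of the task, or at least $n$ Values. **We prove that for every task with $k\ge3$, the optimal horizon exponent with $d$ Values is $2+\Theta(d^{-1/(k-2)})$.** Thus every task has a decomposition of constant size and nearly quadratic horizon. The upper bound comes from an explicit equation with a single discount factor, which also yields a policy. The lower bound holds for all monotone contractive Bellman equations. If the dynamics also have random noise, **the optimal horizon is $\Theta(n^k)$, however many Values are used.**

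## I. Introduction and Related Work

Temporal logic (TL) states what a robot must do, and a contractive Bellman equation (BE) lets it learn how. Sharpless et al. [1] connect the two by decomposing the Value of a task into a graph of simpler Values. Their theory treats a fragment of TL under deterministic dynamics without disturbance. They name graph size and stochasticity among its limitations.

We determine what such a decomposition must cost for an arbitrary task in a hostile environment. The table gives the horizon needed for fixed accuracy on a fixed task of index $k\ge3$.

| Dynamics | Values | Horizon | Source |
|---|---|---|---|
| Disturbance | $O(1)$ | $O(n^k)$ | from [7] |
| Disturbance | $n^{1+o(1)}$ | $n^{2+o(1)}$ | from [12–14] |
| Disturbance | constant $d$ | $n^{2+\Theta(d^{-1/(k-2)})}$, optimal | Thm. 3 |
| Disturbance | $O(\log^{k-2}n)$ | $\Theta(n^2)$, optimal | Thm. 3 |
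| Disturbance and noise | unlimited | $\Theta(n^k)$, optimal | Thm. 4 |

**Hamilton–Jacobi Reachability.** Discounted BEs for `Avoid` and `Reach-Avoid` are due to [2, 3]. Policies for decomposed Values are constructed in [4]. Hirsch et al. [5, 6] extend several decompositions to finite-horizon differential games, and show that others fail against an adversary. These works do not treat recurrence under disturbance.

**Discounting for Parity Objectives.** The classical reduction gives priority $c$ a weight of order $n^c$ [7]. Its discounted form uses a tower of rates, one per priority [8, 9], and underlies model-free learning of TL games [10, 11]. Bozkurt et al. [11] identify the number of priorities as an obstacle to scaling. We show that the full tower is avoidable without noise and unavoidable with it.

**Quasi-Polynomial Algorithms.** Separating automata [12–14] reduce a parity game to a safety game. Applying the `Avoid` BE to that game gives the second row of the table. Our construction borrows the idea of one size bound per player from Parys and from Lehtinen et al. [15]. Letting a player make auxiliary choices is in the spirit of register games [16]. Our lower bound uses the graphs associated with ordered trees [14, 17] and the interleaving of two trees [18]. Recent algorithms such as [19, 20] solve an explicitly given game, whereas we study one local equation that must work for all dynamics.

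## II. Contributions

1. We give the `Tree` BE, a contraction that approximates the robustness Value of any TL task under disturbance and yields a near-optimal policy (Thm. 1).
2. We prove a matching lower bound for every task, which determines the trade-off between horizon and number of Values (Thms. 2, 3).
3. We prove that with both noise and disturbance, additional Values cannot improve the horizon exponent (Thm. 4).

## III. Preliminaries

A *system* has a finite state set $\mathcal X$, an initial state $x_0$, finite input sets, and predicates $r:\mathcal X\to[-1,1]$ for $r\in\mathrm{AP}$. At each step the controller picks $a$, the disturbance sees $a$ and picks $e$, and the next state $x'$ is drawn from a law depending on $(x,a,e)$. The system is *noiseless* if $x'$ is determined by $(x,a,e)$.

A *task* $\mathsf p$ is a linear TL formula with the usual min/max robustness score $\rho[\mathsf p]$. We push negations to the atoms and regard each negated atom as a separate predicate. The Value is
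$$V^*[\mathsf p](x_0):=\sup_{\text{controller}}\ \inf_{\text{disturbance}}\ \mathbb E\,\rho[\mathsf p],$$
over history-dependent policies.

Fix a deterministic parity automaton $(Q,q_0,\delta)$ for $\mathsf p$ over the letters $S\subseteq\mathrm{AP}$, with all states reachable. A *loop* is the set of states on a closed walk. It is accepting or rejecting according to its highest priority.

**Definition 1.** The *index* $k$ of $\mathsf p$ is the greatest length of a chain of loops $C_1\subset\dots\subset C_k$ that alternate between accepting and rejecting.

The index does not depend on the automaton [21]. It is $2$ for $\mathsf{GF}r$, $3$ for $\mathsf{GF}r\wedge\mathsf{FG}r'$, and $2m+1$ for $\bigwedge_{i\le m}(\mathsf{GF}r_i\vee\mathsf{FG}r_i')$. We assume $k\ge2$. Tasks of index $1$ obey our upper bounds with $k=2$.

The following normal form is classical [21–23]. Appendix A gives a proof.

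**Lemma 1.**

1. There are *levels* $\ell:Q\to\{1,\dots,k\}$ and an *orientation* $o:Q\to\{\pm1\}$, with $o$ constant on strongly connected components, such that the following holds. Put $\theta_c(q):=o(q)(-1)^c$, and call level $c$ *good* at $q$ if $\theta_c(q)=1$ and *bad* otherwise. A loop is accepting iff its highest level is good.
2. There are nonempty words $v_0,\dots,v_k$ such that $v_0$ leads to a state $q_*$ and each of $v_1,\dots,v_k$ leads from $q_*$ to itself. The words $v_1,\dots,v_k$ have length at least two and share their first letter. One parity class of $\{1,\dots,k\}$, again called good, has the property that $v_0v_{c_1}v_{c_2}\cdots$ satisfies $\mathsf p$ iff $\limsup_t c_t$ is good.

## IV. Problem Formulation

For a vector of Values $V:\mathcal X\to[-1,1]^d$, define coordinatewise
$$V^+(x):=\max_a\min_e\mathbb E\,V(x').$$
Let $\mathbf r(x)$ be the vector of predicate values.

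**Definition 2.** A *$d$-Value $\gamma$-scheme* is a map $\Phi:[-1,1]^{\mathrm{AP}}\times[-1,1]^d\to[-1,1]^d$ that is nondecreasing and $\gamma$-Lipschitz in the sup norm in its second argument, where $0<\gamma<1$. Its BE is
$$V(x)=\Phi(\mathbf r(x),V^+(x)).$$
Its *error* on a system is $|V_1(x_0)-V^*[\mathsf p](x_0)|$, where $V$ is the unique solution.

A scheme may depend on the task, on $\gamma$, and on a bound for the size of the system. It sees the dynamics only through $V^+$. The definition includes discounted `Avoid` and `Reach-Avoid` BEs, automaton products, and equations with several discount rates.

**Definition 3.** Let $H_{\mathsf p}(n,d)$ be the infimum of all $H$ such that, for every $\gamma$, some $d$-Value $\gamma$-scheme has error at most $(1-\gamma)H$ on all noiseless systems with at most $n$ states. The *horizon exponent* is
$$\kappa_{\mathsf p}(d):=\limsup_{n\to\infty}\frac{\log H_{\mathsf p}(n,d)}{\log n}.$$

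An error bound $(1-\gamma)H$ means that horizon $H/\varepsilon$ gives accuracy $\varepsilon$. Throughout, $N:=n|Q|$, and implied constants may depend on the task and its automaton.

## V. Frequency versus Recurrence

A discounted sum measures how often an event occurs. A recurrence task asks only whether it keeps occurring. The difference matters even for one target.

**Remark 1.** With one target and no obstacle, the `Reach-Avoid-Loop` operator of [1] reduces to $(1-\gamma)r+\gamma V^+$, because $\max\{\min\{r,V^+\},V^+\}=V^+$. On an uncontrolled three-cycle with $r=1,-1,-1$, its fixed point tends to $-1/3$, while $V^*[\mathsf{GF}r]=1$. The limit asserted in [1, Thm. 4] therefore fails in general. We do not use it.

The classical remedy makes one visit to level $c+1$ outweigh $n$ visits to level $c$, which leads to horizon $n^k$. We instead let the players declare the ratios they need, and charge them for their declarations.

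## VI. Results

Proofs not given here are in the appendix.

### A. The `Tree` Bellman Equation

Fix an integer $J\ge0$ and put $j_{k+1}=j_{k+2}:=J$. A *profile* is an integer tuple $s=(j_k,\dots,j_1)$ with
$$0\le j_c\le j_{c+2},\qquad j_1=j_2=0.$$
The number of profiles is
$$D_J=\binom{J+\lceil k/2\rceil-1}{J}\binom{J+\lfloor k/2\rfloor-1}{J}=\Theta\big((J+1)^{k-2}\big).$$

Profiles are the leaves of a tree. The ancestor of $s$ at *height* $c$ is $s_c:=(j_k,\dots,j_c)$, so $s_1=s$, and $s_{k+1}=\varnothing$ is the root. Put $b:=N^{1/(J+1)}$ and $K:=32b$, and define the weights
$$w(s_c):=3(1-\gamma)K^{c-1}b^{\,j_c+j_{c+1}}.$$
The root weight is
$$W:=w(\varnothing)=3\cdot32^k(1-\gamma)N^{2+\frac{k-2}{J+1}}.$$
Assume $W<1$, since otherwise the zero scheme meets the error bound below. Let $r_S:=\min_{r\in S}r$, with $r_\emptyset=+\infty$, and let $\operatorname{clip}(y;\alpha,\beta):=\max\{\alpha,\min\{y,\beta\}\}$.

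**Definition 4** (`Tree` BE). Store one Value $V(x,q,s)$ for each $q\in Q$ and each profile $s$. At each $(x,q)$, update them in three stages.

*Leaves.* With $c=\ell(q)$, set
$$m(x,q,s):=\theta_c(q)w(s_c)+\max_{S\subseteq\mathrm{AP}}\min\big\{r_S(x),\ \gamma V^+(x,\delta(q,S),s)\big\}.\tag{1}$$

*Upward pass.* Omitting $(x,q)$, for a node $u$ of height $c+1$ with children $u'$, set
$$m(u):=\begin{cases}\min_{u'}\big(m(u')+w(u')\big),&c\text{ good at }q,\\ \max_{u'}\big(m(u')-w(u')\big),&c\text{ bad at }q.\end{cases}\tag{2}$$

*Downward pass.* Set
$$\begin{aligned}V(\varnothing)&:=\operatorname{clip}\big(m(\varnothing);\,-1+W,\ 1-W\big),\\ V(u')&:=\operatorname{clip}\big(m(u');\,V(u)-w(u'),\ V(u)+w(u')\big).\end{aligned}\tag{3}$$

The output is $V_1(x):=V(x,q_0,\varnothing)$.

In (1), the controller claims a set of predicates and is held to their minimum. In (2), the player harmed by level $c$ declares a size $b^{j_c}$. Each weight contains only two declared sizes, which is the source of the exponent $2$.

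**Theorem 1.** The `Tree` BE is a $\gamma$-scheme with $|Q|D_J+1$ Values. On every noiseless system with at most $n$ states, its error is at most
$$\varepsilon:=2|Q|W=O\Big((1-\gamma)\,n^{2+\frac{k-2}{J+1}}\Big).$$
Its fixed point yields a finite-memory policy with $\rho[\mathsf p]\ge V^*[\mathsf p](x_0)-2\varepsilon$ against every disturbance.

The same equation applies on continuous state spaces, with $\sup$ and $\inf$ in $V^+$. A partition into $n$ cells defines two finite abstractions. In the pessimistic one, predicates are minimized over each cell and the disturbance chooses the point of the cell. In the optimistic one, predicates are maximized and the controller chooses the point. Let their Values be $\underline V^*$ and $\overline V^*$.

**Corollary 1.** On any noiseless system, and simultaneously for all partitions into at most $n$ cells,
$$\underline V^*-\varepsilon\le V_1\le\overline V^*+\varepsilon.$$

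*Proof.* The update is also nondecreasing in the predicates. So the fixed point $U$ of the pessimistic abstraction, viewed as a function on $\mathcal X$, satisfies $U\le\Phi(\mathbf r,U^+)$. Iterating gives $U\le V$, and Theorem 1 applies to $U$. The other side is symmetric. ∎

### B. Optimality of the Decomposition

No scheme can do substantially better than keep one Value per profile.

**Theorem 2.** There is a constant $C$, depending only on the task, with the following property. Let $\varepsilon$ be the worst-case error of any $d$-Value $\gamma$-scheme on noiseless systems with at most $n$ states.

1. For every $d$, we have $2\varepsilon\ge\min\{1,(1-\gamma)(\lfloor n/C\rfloor^2-1)\}$.
2. Let $k\ge3$, and let $J\ge1$ and $B\ge2$ be integers with $n\ge CD_J^{2k+1}B^J$. If $d<D_J$, then
$$2\varepsilon\ge\min\{1,(1-\gamma)B^{2J+1}\}.$$

Combining the two theorems gives our main result.

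**Theorem 3.** Let $d>|Q|$. If $k=2$, then $H_{\mathsf p}(n,d)=\Theta(n^2)$. If $k\ge3$, then
$$\boxed{\ \kappa_{\mathsf p}(d)=2+\Theta\big(d^{-1/(k-2)}\big).\ }$$
The optimal order $H_{\mathsf p}=\Theta(n^2)$ is attained with $O((\log n)^{k-2})$ Values, and attaining it requires $\Omega((\log n/\log\log n)^{k-2})$ Values.

*Proof.* The case $k=2$ follows from Theorem 1 with $J=0$ and Theorem 2.1.

Let $k\ge3$. Apply Theorem 1 with the largest $J$ such that $|Q|D_J+1\le d$. Apply Theorem 2.2 with the least $J$ such that $D_J>d$ and the largest admissible $B$, which gives $\kappa_{\mathsf p}(d)\ge2+1/J$. In both cases $J+1=\Theta(d^{1/(k-2)})$.

Taking $J+1=\lceil\log_2N\rceil$ in Theorem 1 gives $H_{\mathsf p}=O(n^2)$, and Theorem 2.1 matches this.

For the last claim, take $J=\lfloor\eta\log n/\log\log n\rfloor$ with $\eta>0$ small. Put $n'=n/(CD_J^{2k+1})$ and $B=\lfloor (n')^{1/J}\rfloor$. For large $n$ we have $B\ge(\log n)^{1/(2\eta)}\ge J$, and hence $B^J\ge n'/3$. If $d<D_J$, then $H_{\mathsf p}(n,d)\ge B(n')^2/18$. Since $D_J\le(\log n)^k$, this is $\omega(n^2)$ once $1/(2\eta)>2k(2k+1)$. ∎

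For example, when $k=3$ we have $D_J=J+1$, so
$$2+\frac1d\le\kappa_{\mathsf p}(d)\le2+\frac1{\lfloor(d-1)/|Q|\rfloor}.$$

### C. Disturbance with Noise

We now take predicates with values $\pm1$, so that $V^*$ is an affine function of the optimal satisfaction probability. The automaton reads $L(x):=\{r:r(x)=1\}$.

A small noisy system can be arbitrarily slow, so size must also measure time. We say that a system has *size at most $n$* if it has at most $n$ states and satisfies the following condition on $\mathcal X\times Q$. Under any stationary deterministic policies, and from any position reachable from $(x_0,q_0)$, every set that is hit almost surely is hit in mean time at most $N$. This condition is automatic for noiseless systems.

**Theorem 4.** Consider systems of size at most $n$ with $\pm1$ predicates.

1. With $w_c:=2(1-\gamma)(2N+2)^{c-1}$, the $|Q|$-Value scheme
$$V(x,q)=\operatorname{clip}\big(\theta_{\ell(q)}(q)w_{\ell(q)}+\gamma V^+(x,\delta(q,L(x)));\,-1,1\big),\tag{4}$$
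with output $V(\cdot,q_0)$, has error $O((1-\gamma)n^k)$. Its greedy policy is suboptimal by at most the same order.
2. For large $n$, every $\gamma$-scheme has worst-case error $\Omega(\min\{1,(1-\gamma)n^k\})$, uniformly in its number of Values. This holds already for systems with $O(1)$ states.

Equation (4) is the classical geometric weighting. The new fact is that no decomposition improves on it.

**Remark 2.** Noise alone does not cause this cost. Without a disturbance, the controller may announce once which level will be highest from then on, as in a limit-deterministic automaton [24]. This gives a two-level task with the same Value. A stationary policy then has at most three phases: before the announcement, after it, and after it is violated. Hitting times remain $O(N)$, so the proof of Theorem 4.1 gives error $O((1-\gamma)n^2)$ with $O(k|Q|)$ Values.

**Remark 3.** The lower bounds also apply to undiscounted iteration. Suppose $\Phi$ is monotone and $1$-Lipschitz, and $T$ backups give error at most $1/20$ from every initialization. Put $1-\gamma=1/(20T)$. Then $T$ backups of $\Phi$ move the fixed point of $\gamma\Phi$ by at most $1/20$. So $\gamma\Phi$ has error at most $1/10$, and each of our horizon lower bounds holds for $T$.

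## VII. Discussion and Limitations

*1. Dependence on the Formula.* The bounds are for a fixed task. The automaton may be doubly exponential in the formula, and we have not optimized the factor $32^k$.

*2. Scope of the Lower Bounds.* They concern monotone updates of the coordinatewise backup $V^+$, and they treat the predicates as independent. For $\pm1$ predicates one may instead keep negations in the formula. The same proofs then give Theorems 1–4, with $S=L(x)$ in (1).

*3. Learning.* We analyze exact fixed points, and do not address sampling or function approximation. The policy of Theorem 1 uses counts of the positions whose Values lie in given intervals.

*4. Open Cases.* Theorem 3 leaves a power of $\log\log n$ at the quadratic endpoint. Theorem 4 does not cover the expectation of a real-valued robustness score.

## VIII. Conclusion

Every TL task has a contractive Value decomposition against a disturbance, and its Wagner index determines the cost. Without noise, that cost can be moved from the horizon into a constant number of Values. With noise, it must be paid in the horizon.

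---

# Appendix

## Useful Properties and Notation

For $\lambda\in(-1,1]$, let $L_\lambda(x):=\{r:r(x)\ge\lambda\}$. On a finite system, induction on the formula gives
$$\rho[\mathsf p](x_0x_1\cdots)\ge\lambda\iff L_\lambda(x_0)L_\lambda(x_1)\cdots\models\mathsf p.\tag{5}$$
Since $\mathsf p$ has no negations, enlarging letters preserves satisfaction.

For a vector $y$, let $\langle y\rangle:=\max\{0,\max_i y_i\}$. Every $\gamma$-scheme satisfies
$$\langle\Phi(\mathbf r,y)-\Phi(\mathbf r,y')\rangle\le\gamma\langle y-y'\rangle.\tag{6}$$
To see this, replace $y$ by $\max\{y,y'\}$ using monotonicity, and then apply the Lipschitz bound.

## A. Temporal Logic

*Proof of Lemma 1.* For a loop $C$, let $k(C)$ be the length of the longest alternating chain inside $C$. Such a chain ends in a loop with the acceptance status of $C$, since otherwise $C$ could be appended.

By induction on $|C|$, we label $C$ with $\{1,\dots,k(C)\}$ so that a subloop has the status of $C$ iff its highest label has the parity of $k(C)$. Give the states of highest priority the label $k(C)$. Label each maximal loop $C'$ of the remaining states inductively, and shift its labels as follows.

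- If $C'$ has the status of $C$, add $k(C)-k(C')$.
- Otherwise $k(C')<k(C)$, and we add $k(C)-1-k(C')$.

All other states get label $1$. Every subloop either contains a state of highest priority or lies in some $C'$, so the labeling has the required property. Apply this to each strongly connected component that is a loop, and choose its orientation accordingly. Label the remaining states arbitrarily. This proves part 1.

For part 2, take an alternating chain $C_1\subset\dots\subset C_k$ and a state $q_*\in C_1$. Let $v_0$ lead to $q_*$, and let $v_c$ label a closed walk at $q_*$ that visits exactly $C_c$. Now simultaneously replace $v_0$ by $v_0v_1$ and each $v_c$, $c\ge1$, by $v_1v_c$. ∎

## B. Proof of Theorem 1

### B.1 Basic properties

The weights satisfy
$$w(s_{c+1})=Kb^{\,j_{c+2}-j_c}w(s_c)\ge32\,w(s_c).$$
At any *position* $z=(x,q)$, the downward pass therefore gives
$$|V(z,u')-V(z,u)|\le w(u'),\qquad |V(z,s)-V(z,s_c)|\le2w(s_{c-1}),\tag{7}$$
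for every child $u'$ of $u$, every leaf $s$, and $2\le c\le k+1$. In particular, all updated Values lie in $[-1,1]$. The update is built from $\gamma V^+$ by minima, maxima and addition of constants. Hence it is a $\gamma$-scheme.

From now on, $V$ and $m$ are evaluated at the fixed point. Call a node $u$ *sound* at $z$ if $V(z,u)\le m(z,u)$. For $u$ of height $c+1$, equations (2) and (3) give three facts.

- **(S1)** An unsound child has $V(z,u')=V(z,u)-w(u')$.
- **(S2)** If $u$ is sound and $c$ is good, every child is sound, because $m(z,u')\ge V(z,u)-w(u')$.
- **(S3)** If $u$ is sound and $c$ is bad, a maximizing child in (2) is sound and has $V(z,u')=V(z,u)+w(u')$.

Thus every sound node has a sound leaf below it. The root is sound whenever $V(z,\varnothing)>-1+W$.

Let $s$ be a leaf and $c=\ell(z)$. Call a move $z\to z'$ an *$s$-step* if
$$\gamma V(z',s)\ge V(z,s)-\theta_c(z)w(s_c).$$
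Every $s$-step satisfies
$$V(z',s_c)\ge V(z,s_c)-\theta_c(z)w(s_c)-\tfrac13w(s_c).\tag{8}$$
For $c=1$, removing the discount loses at most $1-\gamma=w(s_1)/3$. For $c\ge2$, (7) bounds the total loss by $1-\gamma+4w(s_{c-1})\le5w(s_c)/32$.

### B.2 Selecting profiles

Fix an orientation, and hence the good levels. Let $Y$ be a set of positions with this orientation, and let $u$ be a node.

Say that $Y$ *fits* $u$ if $|Y|\le b^{\,j_{c+2}+1}$, where $c$ is the highest good level strictly below the height of $u$. The entry $j_{c+2}$ is determined by $u$. If there is no such level, every $Y$ fits.

A position $z$ is *active* for $(u,Y)$ if $z\in Y$, $u$ is sound at $z$, and $\ell(z)$ is less than the height of $u$.

**Lemma 2.** Suppose $Y$ fits $u$. There is a finite-memory rule that, for as long as the current position is active, names a leaf below $u$ that is sound there. If each move $z_t\to z_{t+1}$ is a step for the named leaf, then:

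1. $V(z_t,u)\ge V(z_0,u)-w(u)/2$, up to and including the first inactive position.
2. If all positions are active, $\limsup_t\ell(z_t)$ is good.

*Proof.* We use induction on the height. At height $1$ no position is active. Let $u$ have height $c+1$. The rule works in phases, and stops as soon as the position is inactive for $(u,Y)$.

*Case 1: $c$ is bad.* Here $Y$ fits every child of $u$. In a phase starting at $z$, choose $u'$ by (S3). Follow the rule for $(u',Y)$ until the first position $y$ that is inactive for it, possibly $y=z$. Up to and including $y$, induction and (7) give
$$V(\cdot,u')\ge V(z,u)+\tfrac12w(u'),\qquad V(\cdot,u)\ge V(z,u)-\tfrac12w(u').$$
If $y$ is still active for $(u,Y)$, there are two possibilities.

- The node $u'$ is unsound at $y$. Then (S1) gives $V(y,u)>V(z,u)$. Start the next phase at $y$.
- The node $u'$ is sound at $y$ and $\ell(y)=c$. Name any sound leaf below $u'$. By (8), the next position $y'$ has $V(y',u')\ge V(z,u)+\frac76w(u')$. By (7), $V(y',u)>V(z,u)$. Start the next phase at $y'$.

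Thus $V(\cdot,u)$ strictly increases from the start of one phase to the next, which proves claim 1. Since there are finitely many positions, there are finitely many phases. Claim 2 follows by induction applied to the last phase.

*Case 2: $c$ is good.* Write $\varphi:=V(\cdot,u)$. Let $u^j$ be the child with $j_c=j$, and put $g:=w(u^0)$. Then $w(u^j)=gb^j$ and $w(u)=Kgb^{\,j_{c+2}}$. Define
$$I_j(z):=[\varphi(z)-4gb^j,\ \varphi(z)+4gb^j],\qquad Y_j(z):=\{y\in Y:\varphi(y)\in I_j(z)\}.$$

In a phase starting at $z$, choose the least $j$ such that $Y_j(z)$ fits $u^j$. For $c\le2$, this is $j=0$. For $c\ge3$, the condition is $|Y_j(z)|\le b^{j+1}$, and it holds at $j=j_{c+2}$ because $Y$ fits $u$. By minimality, or because $z\in Y_0(z)$, we have $|Y_j(z)|\ge b^j$. Hence
$$\operatorname{length}I_j(z)\le8g\,|Y_j(z)|.\tag{9}$$

Follow the rule for $(u^j,Y_j(z))$ until the first position $y$ that is inactive for it. Up to and including $y$,
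$$V(\cdot,u^j)\ge\varphi(z)-\tfrac32gb^j,\qquad\varphi\ge\varphi(z)-\tfrac52gb^j.$$
If $y$ is still active for $(u,Y)$, then $u^j$ is sound at $y$ by (S2). There are again two possibilities.

- We have $\ell(y)=c$. Name any sound leaf below $u^j$. By (8) and (7), the next position $y'$ has $\varphi(y')\ge\varphi(z)-(\frac32+\frac43+1)gb^j\ge\min I_j(z)$. Start the next phase at $y'$.
- We have $\ell(y)<c$, so $y\notin Y_j(z)$. The lower bound on $\varphi$ forces $\varphi(y)>\varphi(z)$. Start the next phase at $y$.

Phases of the second kind strictly increase $\varphi$. So if there are infinitely many phases, infinitely many are of the first kind, and the highest recurring level is $c$. If there are finitely many, induction applies to the last one. This proves claim 2.

In each phase, $\varphi$ starts at the center of that phase's interval and never falls below its left endpoint. Therefore, whenever $\varphi(z_t)<\varphi(z_0)$, the intervals of the phases so far cover $[\varphi(z_t),\varphi(z_0)]$. A minimal subcover contains each real number at most twice. By (9),
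$$\varphi(z_0)-\varphi(z_t)\le16g|Y|\le16gb^{\,j_{c+2}+1}=w(u)/2.$$
This proves claim 1.

In both cases the rule stores only the current child and the start of the current phase at each height, so its memory is finite. ∎

### B.3 The two policies

Let $z_0=(x_0,q_0)$ and $V_0:=V(z_0,\varnothing)$.

*Controller.* Put $\lambda:=V_0-2|Q|W$. We show that the controller can guarantee $\rho[\mathsf p]\ge\lambda$. We may assume $\lambda>-1$.

Apply Lemma 2 at the root, with $Y$ the set of positions of the current orientation. This set fits because $N=b^{J+1}$. Restart the rule whenever the orientation changes, which happens fewer than $|Q|$ times.

When the rule names $s$ at $z_t=(x_t,q_t)$, choose $S_t$ attaining the maximum in (1), and put $q_{t+1}=\delta(q_t,S_t)$. Play an action attaining $V^+(x_t,q_{t+1},s)$. With $c=\ell(q_t)$, soundness gives, for every disturbance input,
$$\min\{r_{S_t}(x_t),\ \gamma V(z_{t+1},s)\}\ge V(z_t,s)-\theta_c(q_t)w(s_c).\tag{10}$$
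So the move is an $s$-step. By Lemma 2 and induction on time,
$$V(z_t,\varnothing)\ge V_0-|Q|W/2>\lambda+W.$$
The root therefore stays sound, and the policy is defined forever.

By (7) and (10), $r_{S_t}(x_t)\ge V(z_t,\varnothing)-3w(s_k)>\lambda$. Hence $S_t\subseteq L_\lambda(x_t)$. Lemmas 1 and 2 show that $S_0S_1\cdots$ satisfies $\mathsf p$. By (5), $\rho[\mathsf p]\ge\lambda$.

*Disturbance.* Put $\lambda:=V_0+2|Q|W$. We may assume $\lambda\le1$. The functions $-V$ and $-m$ satisfy (2) and (3) with the orientation reversed. Lemma 2 used only these two relations, so it applies to them.

The disturbance runs the automaton on $S_t=L_\lambda(x_t)$ and follows the resulting rule, restarting as above. Inductively, $V(z_t,\varnothing)\le V_0+|Q|W/2<\lambda-W$. The rule then names a leaf $s$ with
$$\lambda>V(z_t,s)-\theta_c(q_t)w(s_c)\ge\min\{r_{S_t}(x_t),\ \gamma V^+(x_t,q_{t+1},s)\}.$$
Since $r_{S_t}(x_t)\ge\lambda$, the minimum is its second argument. So the disturbance can answer every action with an $s$-step for $-V$, which continues the induction. The highest recurring level is then bad in the original orientation. By (5), $\rho[\mathsf p]<\lambda$.

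Together these give $|V_0-V^*[\mathsf p](x_0)|\le2|Q|W$ and the claimed policy guarantee. ∎

## C. Proof of Theorem 2

We compare a system in which the task always succeeds with one in which it always fails. A scheme that separates them induces a monotone potential. We then show that this potential needs many coordinates.

### C.1 A potential from a scheme

Use the words and good levels of Lemma 1.2. For a parity class $I$ of levels, an *$I$-tree* is a finite nonempty set of tuples $x=(x_c)_{c\in I}$, called leaves. Their entries lie in linearly ordered sets. Order the leaves lexicographically, highest level first.

Let $\mathcal T$ be a tree on the bad levels and $\mathcal T'$ a tree on the good levels. Merge each pair $z=(x,y)\in\mathcal T\times\mathcal T'$ into one $k$-tuple, and order the pairs in the same way.

**Lemma 3.** Put $C_0:=\sum_{c=0}^k|v_c|$. Suppose a $d$-Value $\gamma$-scheme has error at most $\varepsilon\le1/2$ on noiseless systems with at most $C_0\max\{|\mathcal T|,|\mathcal T'|\}$ states. Then there are nondecreasing functions $\alpha_i$ on $\mathcal T$ and $\beta_i$ on $\mathcal T'$, for $i\le d$, such that
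$$\Psi(x,y):=\max_{i\le d}\big(\alpha_i(x)+\beta_i(y)\big)$$
lies in $[2-2\varepsilon,2]$ and increases by at least $1-\gamma$ from each pair to the next.

*Proof.* In an $I$-tree, let $x_{\ge c}$ be the entries of $x$ at levels at least $c$. Draw an edge $x\xrightarrow{c}x'$ if $x'_{\ge c}\ge x_{\ge c}$, requiring strict inequality when $c\in I$. Every leaf has an outgoing edge, since self-loops are allowed for $c\notin I$. On an infinite path, the highest recurring label $c$ is not in $I$. Otherwise $x_{\ge c}$ would eventually never decrease, and would increase infinitely often.

Turn the tree into a system with $\pm1$ predicates. The system spells $v_0$ and arrives at the first leaf. On arrival at $x$, one player picks an edge $x\xrightarrow{c}x'$. The system then spells $v_c$ and arrives at $x'$. One path of states for each $(c,x')$ suffices, which gives the stated size.

Let the disturbance pick the edges in $\mathcal T$, so that $V^*=1$. Let the controller pick them in $\mathcal T'$, so that $V^*=-1$.

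Let $\alpha(x)$ be the vector $V^+$ at a state where an edge out of $x\in\mathcal T$ is picked. Let $-\beta(y)$ be the corresponding vector for $y\in\mathcal T'$. The set of available choices $(c,x')$ shrinks as $x$ increases. Since $\alpha$ is a minimum over choices and $-\beta$ is a maximum, both $\alpha$ and $\beta$ are nondecreasing.

Applying (6) along $v_0$ gives $\Psi\ge2-2\varepsilon\ge1$ at the first pair. Now let $z=(x,y)$ and $z'=(x',y')$ be consecutive pairs, and let $c$ be the highest level at which they differ. Both $x\xrightarrow{c}x'$ and $y\xrightarrow{c}y'$ are edges. Choosing them bounds the minimum $\alpha(x)$ from above and the maximum $-\beta(y)$ from below. Applying (6) along $v_c$ gives
$$\Psi(z)\le\gamma\max\{0,\Psi(z')\}.$$
By induction, $\Psi(z')\ge\Psi(z)/\gamma\ge\Psi(z)+1-\gamma$. Finally, $\Psi\le2$ because Values lie in $[-1,1]$. ∎

Any two trees with $\lfloor n/C_0\rfloor$ leaves each now give Theorem 2.1, for every $C\ge C_0$.

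### C.2 Different profiles need different Values

Let $d<D_J$ and $M:=6kD_J^2$. Define both trees by letting the entry at level $c$ range over the lexicographically ordered triples $(\tau_c,j_c,h_c)$ with
$$1\le\tau_c\le M,\qquad0\le j_c\le j_{c+2},\qquad1\le h_c\le B^{\,j_{c+2}-j_c}.$$
As before, $j_1=j_2=0$ and $j_{k+1}=j_{k+2}=J$. Call $\tau_c$ the *period*. Each pair has a profile $(j_k,\dots,j_1)$. Each tree has at most $D_JM^kB^J$ leaves, so the size condition in Lemma 3 holds with $C=C_0(6k)^k$.

Suppose for contradiction that $2\varepsilon<\min\{1,(1-\gamma)B^{2J+1}\}$. For each pair $z$, fix an index $\iota(z)$ attaining $\Psi(z)$.

Fix a level $c\in\{2,\dots,k-1\}$ and put $\sigma_c:=j_{c+1}+j_{c+2}$. Let $F_i$ denote whichever of $\alpha_i,\beta_i$ belongs to the tree containing level $c$. We use three notions.

- A *cell* consists of all pairs with given entries above level $c$. Cells are disjoint intervals in the order.
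- A *line* consists of $M$ pairs that differ only in $\tau_c$.
- For $\tau_c\ge2$, consider the leaves of the tree containing level $c$ that agree with $z$ above that level and have period $\tau_c-1$ or $\tau_c$ there. Let $\Delta_c(i,z)$ be the oscillation (maximum minus minimum) of $F_i$ over these leaves.

Note that $\Delta_c(i,z)$ depends only on $i$, on $\tau_c$, and on the entries of $z$ at levels $c+2,c+4,\dots$.

**Lemma 4.** Let $z$ be uniform among the pairs with a given profile. With probability at least $1-6d/M$, we have $\tau_c\ge2$ and
$$(1-\gamma)B^{\sigma_c}\le\Delta_c(\iota(z),z)<(1-\gamma)B^{\sigma_c+1}.\tag{11}$$

*Proof.* *Lower bound.* Suppose $\tau_c\ge2$, and obtain $z^-$ from $z$ by decreasing $\tau_c$ by one. The number of steps from $z^-$ to $z$ equals the number of pairs in the cell with a given period. Counting only the choices of $h_1,\dots,h_c$ for the profile of $z$ shows that this number is at least $B^{\sigma_c}$. With $i=\iota(z)$,
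$$\Delta_c(i,z)\ge F_i(z)-F_i(z^-)\ge\Psi(z)-\Psi(z^-)\ge(1-\gamma)B^{\sigma_c}.$$

*Upper bound.* On a line, list the points with $\iota=i$ as $z_1<\dots<z_r$. Call $z_1$, $z_2$ and $z_r$ *exceptional*, if they exist. For every other $z_a$, monotonicity gives
$$\Delta_c(i,z_a)\le F_i(z_{a+1})-F_i(z_{a-2})=\Psi(z_{a+1})-\Psi(z_{a-2}).$$
A line has at most $3d$ exceptional points. Summing over $a$ and $i$, the total of $\Delta_c(\iota(z),z)$ over its other points is at most $3d$ times the oscillation of $\Psi$ on its cell.

The cell of the random pair $z$ is uniform over at least $B^{2J-\sigma_c}$ cells, as one sees by counting $h_{c+1},\dots,h_k$. The oscillations of $\Psi$ on all cells sum to at most $2\varepsilon$. Given its line, $z$ is uniform on that line. Hence
$$\mathbb E\big[\Delta_c(\iota(z),z);\ z\text{ not exceptional}\big]\le\frac{3d}{M}\,2\varepsilon B^{\sigma_c-2J}<\frac{3d}{M}(1-\gamma)B^{\sigma_c+1}.$$
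The pair $z$ is exceptional with probability at most $3d/M$, and every other pair has $\tau_c\ge2$. Markov's inequality completes the proof. ∎

We now choose one pair $z^s$ for every profile $s$, in a coupled way. Draw $\tau_1,\dots,\tau_k$ uniformly and independently, and use them for all profiles. At each node of height $c\le k$ in the profile tree, draw an independent uniform $h_c$ from its allowed range. Use it for all profiles below that node.

Each $z^s$ is uniform among the pairs with profile $s$. Since $D_J(k-2)\cdot6d/M<1$, some outcome satisfies (11) for all $s$ and all $c\in\{2,\dots,k-1\}$.

Because $d<D_J$, two profiles $s\ne s'$ have $\iota(z^s)=\iota(z^{s'})=i$. Let $c+1\ge3$ be the highest level at which these profiles differ. The two pairs share $\tau_c$ and all entries at levels at least $c+2$. Therefore
$$\Delta_c(i,z^s)=\Delta_c(i,z^{s'}).$$
But their values of $\sigma_c$ differ, so (11) places these two numbers in disjoint intervals. This contradiction proves Theorem 2.2. ∎

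## D. Proof of Theorem 4

### D.1 Upper bound

We use one published fact: in a finite Markov decision process, the probability of a parity objective is maximized, and likewise minimized, by a stationary deterministic policy [25].

Fix the controller's greedy policy for (4) and a stationary deterministic best response of the disturbance. Let $P$ be the resulting transition matrix on the positions reachable from $z_0=(x_0,q_0)$. Write $f(z):=\theta_{\ell(z)}(z)w_{\ell(z)}$. Wherever $V>-1$,
$$V\le f+\gamma PV.\tag{12}$$

Consider a rejecting recurrent class with stationary law $\mu$ and highest level $c$. This level is bad throughout the class. Mean return times are at most $N+1$, so each position of the class has mass at least $1/(N+1)$. If $c\ge2$, then
$$\mu(f)\le-\frac{w_c}{N+1}+w_{c-1}=-w_{c-1}\le-2(1-\gamma).$$
If $c=1$, then $\mu(f)=-2(1-\gamma)$. If (12) held throughout the class, averaging would give $\mu(V)\le-2$, which is impossible. So the class contains a position with $V=-1$.

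Let $T$ be the first time at which the chain has $V=-1$ or lies in an accepting recurrent class. Then $T$ is almost surely finite, so $\mathbb ET\le N$. Also $V(z_T)\le\rho[\mathsf p]$ almost surely. Before time $T$, (12) gives $V\le PV+2w_k$. By optional stopping,
$$V(z_0)\le\mathbb E\rho[\mathsf p]+2Nw_k.$$

Thus the greedy policy guarantees $V(z_0)-2Nw_k$. Exchanging the players and signs shows that the disturbance can hold the payoff to $V(z_0)+2Nw_k$. Since $2Nw_k=O((1-\gamma)n^k)$, part 1 follows. ∎

### D.2 Lower bound

*Construction.* Let $0<\eta\le1/2$. For a parity class $I$, build a system from the following pieces:

- an initial path spelling $v_0$, which leads to a *hub*;
- for each level $c$, a *block* of states $(c,1),\dots,(c,|v_c|)$ spelling $v_c$;
- a *trap* that repeats $v_{k-1}$ forever.

The hub carries the common first letter of the blocks. There, one player picks $c$ and moves to $(c,2)$. A block $c\notin I$ ends by returning to the hub. A block $c\in I$ returns to the hub with probability $1-\eta$. With probability $\eta$ it continues to $(c+1,1)$, or to the trap if $c=k$. The number of states is a constant $n_0$.

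Under any policy, the highest recurring block almost surely lies outside $I$. Indeed, repeating a block $c\in I$ infinitely often almost surely forces either infinitely many blocks $c+1$ or entry into the trap. The trap is reachable only when $k\in I$, and then $k-1\notin I$.

In the first system, let $I$ be the bad levels and let the disturbance own the hub, so that $V^*=1$. In the second, let $I$ be the good levels and let the controller own the hub, so that $V^*=-1$.

*Size.* On reachable positions, the automaton state is a function of the system state. So a stationary deterministic policy always picks the same block at the hub. The chain reaches the hub or the trap within $n_0$ steps. After that, at most one of the states it can visit has a random successor.

If a set is hit almost surely, then until it is hit there is always a simple path to it. After the initial $n_0$ steps, such a path has length at most $n_0$ and probability at least $\eta$. The mean hitting time is therefore at most $2n_0/\eta$. For $n\ge4n_0$, take $\eta:=2n_0/n$. Both systems then have size at most $n$.

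*Comparison.* Let $U$ and $U'$ be the fixed points of an arbitrary $\gamma$-scheme on the two systems, with error at most $\varepsilon$.

Define an auxiliary Markov chain $R$ on the initial path, the blocks, and a terminal state $\dagger=(k+1,1)$. It follows the initial path and enters $(1,1)$. It follows each block $c$ to its end, and then moves to $(c+1,1)$ with probability $\eta$ and to $(1,1)$ otherwise. Set $U(\dagger)=\mathbf 1$ and $U'(\dagger)=-\mathbf 1$.

The hub has the same predicates as each state $(c,1)$ with $c\le k$, and its choices include that state's successor. By monotonicity,
$$U(\mathrm{hub})\le U(c,1),\qquad U'(\mathrm{hub})\ge U'(c,1).$$
Also $U\le U(\dagger)$ and $U'\ge U'(\dagger)$ everywhere, including the trap. Hence $U^+\le RU$ and $U'^+\ge RU'$ at every nonterminal state of $R$.

Put $G:=\langle U-U'\rangle$. By (6) and convexity, $G\le\gamma RG$ away from $\dagger$. If $T$ is the time at which $R$ hits $\dagger$, then
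$$2-2\varepsilon\le G(x_0)\le2\,\mathbb E\gamma^T.$$
Each excursion from $(1,1)$ reaches $\dagger$ with probability $\eta^k$, so $\Pr(T\le t)\le t\eta^k$. Taking $t=\eta^{-k}/2$ gives
$$\varepsilon\ge\tfrac12\big(1-\gamma^{\eta^{-k}/2}\big)\ge\tfrac18\min\Big\{1,\ (1-\gamma)\Big(\frac n{2n_0}\Big)^k\Big\}.$$
This bound does not depend on the number of Values, which proves part 2. ∎
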